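# Randomization Helps in Preemptive Multiprocessor Scheduling with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line preemptive scheduling on $m$ identical machines, where a job may be rejected for a penalty and the cost is the makespan plus the penalties paid.

The main result is a randomized algorithm that is 1.976-competitive against an oblivious adversary for every $m$, together with a proof that no deterministic algorithm working for all $m$ is better than 2.182-competitive. This answers the preemptive case of a question of Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie. Combined with known bounds, our algorithm also shows that randomization strictly helps for each fixed $m\ge2$.

A deterministic version of the algorithm is 2.333-competitive, so both of Seiden's bounds, 2.124 and 2.388, are improved. Randomized algorithms working for all $m$ cannot beat 1.865. For four machines we show that the optimal deterministic ratio is exactly the root $\rho_4\approx1.928$ of $x^4=x^3+x^2+x+1$, while without preemption it is at least 1.94.

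## 1 Introduction

In *multiprocessor scheduling with rejection* (MSR), jobs are presented one at a time, each with a processing time and a penalty. An on-line algorithm must either pay the penalty or schedule the job on $m$ identical machines before it sees the next job. Its cost is the final makespan plus the total penalty. In the *preemptive* problem a job may be split into pieces that do not overlap in time, and all the pieces are fixed when the job is accepted. An algorithm is $c$-competitive if on every fixed input its expected cost is at most $c$ times the optimal cost in the same model.

Bartal et al. [2] introduced MSR and showed that without preemption the optimal deterministic ratio for arbitrary $m$ is $(3+\sqrt5)/2\approx2.618$. For fixed $m$ they proved a deterministic lower bound $\rho_m<2$, the positive root of
$$x^m=x^{m-1}+\dots+x+1.$$
As Seiden observed (see [2, Section 6]), this bound also holds with preemption. The three-machine case was settled in both models by Epstein and Zebedat-Haider [6] for unit jobs, and by Yang and Tan for general jobs (see [1, Section 2]).

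For the preemptive problem with arbitrary $m$, the best deterministic bounds have been those of Seiden [11], a lower bound of 2.12457 and an upper bound of $(4+\sqrt{10})/3\approx2.3874$. He also gave randomized algorithms for small $m$, including a $3/2$-competitive one for two machines [10]. Bartal et al. asked, for both models, whether randomized algorithms for arbitrary $m$ can beat deterministic ones.

Our main result answers this for the preemptive model. We give a randomized 1.976-competitive algorithm for all $m$, and raise the deterministic lower bound for arbitrary $m$ to 2.182. With parameters tuned to $m$, the algorithm beats $\rho_m$ for every $m\ge3$. We also prove a randomized lower bound of 1.865 for arbitrary $m$. The best earlier such bound that we know of is $e/(e-1)\approx1.582$, which holds even without rejection [4].

With its random threshold replaced by a constant, our algorithm has ratio $2.33246\ldots$. This is the value that Seiden [11] proved to be a lower bound for algorithms that schedule the accepted jobs without regard to penalties. Our algorithm is outside that class, because its rejection rule and its schedule share one account.

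The algorithm solves a ski rental problem at each point of the time axis, spreading the penalties over these problems by water filling. Random rental thresholds [7] and water filling [3, 12] are standard tools. The new step is to let the total load lower the price of the points that it has reached. The penalties saved in this way pay for later deadlines, which keep the schedule feasible.

For four machines we give a deterministic preemptive algorithm with the best possible ratio $\rho_4\approx1.928$. Without preemption, we show that the deterministic ratio exceeds $\rho_m$ for every $m\ge4$ and is at least 1.94 for $m=4$. Thus preemption already helps on four machines. Yang and Tan also improve the guarantees for several small $m$. We know their work only through [1], so we cannot compare those bounds with ours.

Section 3 contains the algorithms and Section 4 the lower bounds. The exact ratios for arbitrary $m$ remain open.

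## 2 Notation and preliminaries

Job $j$ has processing time, or *size*, $p_j>0$ and penalty $w_j\ge0$. For a set $X$ of jobs, $P(X)$ is its total size and $W(X)$ its total penalty. We write $x^+=\max(x,0)$, and $[E]$ for the indicator of $E$.

The algorithm accepts the set $A$ and rejects the set $R$. A fixed optimal solution accepts $A^{OPT}$, rejects $R^{OPT}$ and has makespan $C$, so its cost is $Z^{OPT}=C+W(R^{OPT})$. The optimal preemptive makespan of a set $X$ is $\max\{\max_{j\in X}p_j,\ P(X)/m\}$ [8]. In particular,
$$P(A^{OPT})\le mC,\qquad p_j\le C\quad\text{for all } j\in A^{OPT}.\tag{1}$$

Our algorithms give each accepted job a *deadline* $T_j$ and then apply the following lemma. The procedure is known (see [9, 4, 5]), and we include a proof for completeness. Let $D_r(X)$ be the sum of the $\min(r,|X|)$ largest deadlines in $X$.

**Lemma 1** *Suppose that jobs arrive with non-decreasing deadlines and that $P(X)\le D_m(X)$ for every set $X$ of them. Then they can be scheduled on-line and preemptively so that all deadlines are met.*

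**Proof.** We keep every machine busy on an initial interval. Let $L_1\le\dots\le L_m$ be the lengths of these intervals and let $S_i=L_1+\dots+L_i$. We maintain that for each $i$ some set $X_i$ of scheduled jobs satisfies $S_i\le P(X_i)-D_{m-i}(X_i)$. Initially all $X_i$ are empty.

Let job $j$ arrive with size $p$ and deadline $T$. Then
$$L_1+p-T\le P(X_1\cup\{j\})-D_m(X_1\cup\{j\})\le0.$$
Let $k\le m$ be the largest index with $L_k+p\le T$, and put $L_{m+1}=T$. Run the job on machine $k+1$ during $[L_{k+1},T)$, which is empty if $k=m$. Run the remainder on machine $k$ from time $L_k$. This piece ends at $L_k+p-(T-L_{k+1})\le L_{k+1}$, so the pieces do not overlap.

For $i<k$ the sum $S_i$ is unchanged. For $k\le i<m$ it becomes $S_{i+1}+p-T$, and we replace $X_i$ by $X_{i+1}\cup\{j\}$. For $i=m$ we take all scheduled jobs. □

## 3 On-line preemptive scheduling with rejection

We first give the algorithm for arbitrary $m$, in a form that covers both the deterministic and the randomized case. We then give a different algorithm that is optimal for four machines.

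### 3.1 Arbitrary number of machines

Consider a skier who buys at price 1 once the rent paid reaches a threshold $\xi>0$. If the total rent demanded is $z$, the skier pays
$$\psi(z,\xi)=\min(z,\xi)+[z\ge\xi].$$
Fix $c>1$ and let $\lambda=\ln\frac{c}{c-1}$. We use two choices of $\xi$, and in both we write $G=1+\mathbb E\,\xi$.

- The *deterministic threshold* is $\xi=1/(c-1)$. Here $G=c/(c-1)=c\xi$.
- The *random threshold* has $\Pr[\xi\le z]=(c-1)(e^z-1)$ for $0\le z\le\lambda$. Integration gives $\mathbb E\,\psi(z,\xi)=cz$ on this interval, and so $G=c\lambda$.

For both choices,
$$\mathbb E\,\psi(z,\xi)\le\min(cz,G)\qquad\text{for all }z\ge0.\tag{2}$$

The algorithm has two further parameters $\beta,\omega>0$. Put
$$\sigma=\frac{(c-1)\beta m}{\omega},\qquad\theta=\frac\sigma G,\qquad\pi=1-\theta.$$
We require $\theta<1$.

We call the numbers $t>0$ *levels*. The algorithm keeps a number $N$ and an amount of *water* $z(t)$ at each level, all initially zero. The *width* $d(t)$ of a level is $\pi$ if $t\le N$ and 1 otherwise. A level is *open* if $z(t)\ge\xi d(t)$. Water never decreases and widths never increase, so an open level stays open.

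**Algorithm WL** (WATER-LEVELS)

Choose $\xi$ once, at the start. When job $j$ arrives:

(i) If $w_j\le\beta p_j$, reject it and skip the other steps.

(ii) Increase $N$ by $p_j/m$. Each level that $N$ has just reached is permanently marked *early* if it is open with its new width, and *late* otherwise.

(iii) Find $h$ such that $\int_0^{p_j}(h\,d(t)-z(t))^+\,dt=(w_j-\beta p_j)/\omega$. For $t\le p_j$, replace $z(t)$ by $\max(z(t),h\,d(t))$.

(iv) If $h<\xi$, reject the job. Otherwise add it to $A$ and schedule it by Lemma 1 with deadline
$$T_j=\beta P(A)+\omega\int_0^\infty f(t)\,dt,\qquad f(t)=\begin{cases}\sigma+\pi\,[t\text{ is open}]&\text{if $t$ is late,}\\ [t\text{ is open}]&\text{otherwise.}\end{cases}\tag{3}$$

Note that $N$ and $z$ do not depend on $\xi$. Each $f(t)$ is non-decreasing over time, and hence so are the deadlines. After $n$ jobs all the functions are step functions with $O(n)$ steps.

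We will show that WL is $c$-competitive if
$$\omega G+\beta m\le c\tag{4}$$
and there are numbers $0\le\mu_0\le\dots\le\mu_{m-1}\le1$ such that, with $b_k=\beta+\omega\mu_k/m$,
$$\omega+\beta\ge1,\qquad\sum_{i=0}^{m-1}b_i\ge1,\qquad\omega(1-\mu_k)+\sum_{i=0}^kb_i\ge1\quad(0\le k<m),\tag{5}$$
$$\frac1m\sum_{k=0}^{m-1}\max(\theta,\mu_k)\le\sigma.\tag{6}$$

**Theorem 2** *If $\theta<1$ and (4)–(6) hold, then WL meets all deadlines for every value of $\xi$, and it is $c$-competitive on $m$ machines.*

**Proof.** We first fix $\xi$ and verify the hypothesis of Lemma 1.

Let $j$ be an accepted job. At the moment of its acceptance, let $P_j$ be the accepted size including $p_j$, and let $H_j$ be the measure of the set of late levels. At this moment all levels $t\le p_j$ are open, and $N\ge P_j/m$. Every open level has $f(t)\ge1$, since $\sigma+\pi=1+\sigma-\theta\ge1$. Thus $T_j\ge(\beta+\omega)p_j\ge p_j$, which settles all sets $X$ of fewer than $m$ jobs.

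Put $\gamma_k=\sigma-\max(\theta,\mu_k)$. At the same moment, for every $k$ and $t$,
$$f(t)\ge(1-\mu_k)[t\le p_j]+\mu_k[t\le N]+\gamma_k[t\text{ is late}].$$
There are four cases:

- An open level that is not late has $f(t)=1$.
- An open late level has $f(t)=1+\sigma-\theta\ge1+\gamma_k$.
- A closed late level has $t>p_j$ and $f(t)=\sigma\ge\mu_k+\gamma_k$.
- Any other closed level exceeds both $p_j$ and $N$, so the right-hand side is zero.

Integrating over $t$, we obtain
$$T_j\ge\omega(1-\mu_k)p_j+b_kP_j+\omega\gamma_kH_j.\tag{7}$$

Now let $X\subseteq A$ contain at least $m$ jobs. Let $j_0,j_1,\dots,j_{m-1}$ be its last $m$ jobs, with $j_0$ the latest, and let $Q$ be the total size of its other jobs. Apply (7) to $j_k$ with index $k$, and sum over $k$.

Since marks are permanent, $H_{j_k}$ is non-increasing in $k$. So is $\gamma_k$. Chebyshev's sum inequality and (6) give
$$\sum_k\gamma_kH_{j_k}\ge\frac1m\Big(\sum_k\gamma_k\Big)\Big(\sum_kH_{j_k}\Big)\ge0.$$
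Moreover $P_{j_k}\ge Q+\sum_{i\ge k}p_{j_i}$. By (5), each of $Q,p_{j_0},\dots,p_{j_{m-1}}$ therefore has coefficient at least 1 in the sum. Hence $D_m(X)\ge P(X)$, and all deadlines are met.

Next we bound the cost. From now on $z$, $N$ and $f$ have their final values. Let $r(t)$ be the water added at level $t$ by rejected jobs. A job rejected in Step (iv) has penalty $\beta p_j$ plus $\omega$ times the water it adds, and the makespan is at most the final value of (3). So the cost $Z^{ON}$ of the algorithm satisfies
$$Z^{ON}\le\sum_j\min(w_j,\beta p_j)+\omega\int_0^\infty(f(t)+r(t))\,dt.\tag{8}$$
We claim that for every level $t$,
$$\mathbb E\,(f(t)+r(t))\le\min\{G,\ cz(t)+\sigma[t\le N]\}.\tag{9}$$

A rejected job never raises $z(t)$ above $\xi d(t)$, and so $r(t)\le\min(z(t),\xi)$. If $t>N$, this gives $f(t)+r(t)\le\psi(z(t),\xi)$, and (9) follows from (2).

Let $t\le N$, and let $z_0$ be the water at $t$ when it was marked. The level is early exactly when $\xi\le z_0/\pi$. If it is late, then $z_0<\pi\xi$, so $r(t)\le\min(z(t),\pi\xi)$ and
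$$f(t)+r(t)\le\sigma+\pi\,\psi(z(t)/\pi,\xi).$$
If it is early, then $\psi(z(t)/\pi,\xi)=1+\xi$. Using $\sigma=\theta G$, we get
$$f(t)+r(t)\le1+\xi=\sigma+\pi\,\psi(z(t)/\pi,\xi)+\theta(\xi-\mathbb E\,\xi).$$
As $z_0$ is not random, $\mathbb E\big((\xi-\mathbb E\,\xi)[\xi\le z_0/\pi]\big)\le0$. By (2), the expectation of $f(t)+r(t)$ is thus at most $\sigma+\min(cz(t),\pi G)$. Since $\sigma+\pi G=G$, this proves (9).

Let $U$ be the set of jobs in $R^{OPT}$ that pass Step (i). By (1), only jobs of $U$ add water at levels above $C$, and $(N-C)^+\le P(U)/m$. Use the first bound of (9) for $t\le C$ and the second for $t>C$. Then
$$\omega\,\mathbb E\int_0^\infty(f+r)\le\omega GC+c\big(W(U)-\beta P(U)\big)+(c-1)\beta P(U).$$
The sum in (8) is at most $\beta mC+\beta P(U)+W(R^{OPT}-U)$. Adding the two bounds and using (4),
$$\mathbb E\,Z^{ON}\le(\omega G+\beta m)C+cW(R^{OPT})\le cZ^{OPT}.\qquad\square$$

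Let $c_R=1.9758\ldots$ and $c_D=2.33246\ldots$ be the solutions greater than 1 of
$$c_R=c_R\ln\frac{c_R}{c_R-1}+\frac1{e-1},\qquad c_D=\frac{c_D}{c_D-1}+\frac1{e-1}.$$

**Theorem 3** *For every $m$, preemptive MSR has a randomized $c_R$-competitive algorithm and a deterministic $c_D$-competitive algorithm.*

**Proof.** Take $\omega=1$ and $\beta=\kappa/m$, where $\kappa=1/(e-1)$. Then (4) holds with equality for $c_R$ with the random threshold, and for $c_D$ with the deterministic one.

Let $\mu(x)=\kappa(e^x-1)$, and let $\mu_k$ be its average over $[k/m,(k+1)/m]$. Since $\mu'=\kappa+\mu$,
$$\sum_{i=0}^kb_i=\mu\Big(\frac{k+1}m\Big)\ge\mu_k.$$
Together with $\mu(1)=1$, this gives (5).

In the randomized case $\sigma\approx0.568$ and $\theta\approx0.407$. In the deterministic case $\sigma\approx0.775$ and $\theta\approx0.443$. In both, $0.4<\theta<1$ and $\sigma-\theta>0.15$. By convexity,
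$$\frac1m\sum_k(\mu_k-\theta)^+\le\int_0^1(\mu(x)-0.4)^+\,dx=\kappa\,(e-2v+v\ln v)<0.14,$$
where $v=1+0.4(e-1)$. This gives (6). □

**Corollary 4** *For every $m\ge2$, some randomized algorithm for preemptive MSR on $m$ machines has ratio less than $\rho_m$, and hence beats every deterministic algorithm.*

**Proof.** For $m=2$ use Seiden's $3/2$-competitive algorithm [10] (see also [2, Section 6]). For $m\ge6$ we have $\rho_m\ge\rho_6>1.98>c_R$.

For $m=3,4,5$, put $q=m/(m-1)$ and
$$\beta=\frac1{(m-1)(q^m-1)},\qquad\omega=1-\beta,\qquad\mu_k=\frac{q^k-1}{q^{m-1}-1}.$$
Then $b_k=\beta q^k$ and $\sum_{i\le k}b_i=\beta+\omega\mu_k$, so (5) holds with equality. With the random threshold, the following rounded values verify (4) and (6).

| $m$ | $c$ | $G$ | $\omega G+\beta m$ | $\theta$ | left side of (6) | $\sigma$ | $\rho_m$ |
|---|---|---|---|---|---|---|---|
| 3 | 1.80 | 1.460 | 1.784 | 0.438 | 0.626 | 0.640 | 1.839 |
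| 4 | 1.85 | 1.439 | 1.834 | 0.431 | 0.607 | 0.620 | 1.928 |
| 5 | 1.88 | 1.427 | 1.862 | 0.428 | 0.589 | 0.611 | 1.966 |

In each row $c<\rho_m$. □

### 3.2 Four machines

In this subsection $c=\rho_4\approx1.92756$ and $a=1/c$. Thus $c=1+a+a^2+a^3$, with $a\approx0.51879$, $a^2\approx0.26914$ and $a^3\approx0.13963$. Let $\varepsilon=a^3-1/8$, and call a job *light* if $cw_j<p_j/3$.

The first two rules below are variants of the two rules of [2]. The third rejects some light jobs, whose penalties could not pay for the makespan they would create. The algorithm keeps two sets $K$ and $K'$ of rejected jobs. Let $Q_j$ be the total size accepted before job $j$. Let $M$ be the total size of the light jobs accepted so far, omitting a largest one.

**Algorithm FOUR**

Apply to job $j$ the first rule that fits.

(i) If $w_j\le a^3p_j$, reject it.

(ii) If $cw_j+(c-1)W(K)\le p_j$, reject it and add it to $K$.

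(iii) If it is light and $W(K')+w_j\le a^3(P(K')+p_j)+\varepsilon M$, reject it and add it to $K'$.

(iv) Accept it and schedule it by Lemma 1. Its deadline is the largest of the previous deadline and
$$p_j+\tfrac18Q_j,\qquad\tfrac67p_j+a^2Q_j,\qquad\tfrac13(p_j+Q_j).\tag{10}$$

**Theorem 5** *Algorithm FOUR is $\rho_4$-competitive. Hence the optimal deterministic ratio for preemptive MSR on four machines is $\rho_4$.*

**Proof.** Combine the first two terms of (10) with weights $\frac18,\frac78$, and the last two with weights $\frac35,\frac25$. This gives
$$T_j\ge\tfrac78p_j+\tfrac14Q_j,\qquad T_j\ge\tfrac58p_j+\tfrac7{24}Q_j.$$
Let $i<j<k<l$ be the last four jobs of a set $X\subseteq A$, and let $V=P(X)-p_j-p_k-p_l$. Then
$$D_4(X)\ge\tfrac13V+\big(\tfrac58p_j+\tfrac7{24}V\big)+\big(\tfrac78p_k+\tfrac14(V+p_j)\big)+\big(p_l+\tfrac18(V+p_j+p_k)\big)=P(X).$$
Smaller sets are covered by $T_j\ge p_j$. So all deadlines are met.

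Next we bound the penalties in $K$. Let $S\subseteq K\cap A^{OPT}$ have last job $j$. Rule (ii) gives
$$W(S)\le a\big(W(S-\{j\})+p_j\big),$$
and it also gives $W(S)\le aP(S)$. Since $p_j\le C$, induction on $k\ge1$ yields
$$W(S)\le a^kP(S)+C\sum_{i=1}^{k-1}(a^i-a^k)$$
for all such $S$. From now on $S=K\cap A^{OPT}$. Interpolating between $k=2$ and $k=3$,
$$W(S)\le tP(S)+(a+a^2-2t)C\qquad\text{for }a^3\le t\le a^2.\tag{11}$$
If $S$ has a last job $j$, then $(c-1)W(S)\le p_j-w_j$ by Rule (ii), and $w_j>a^3p_j$. Therefore
$$(c-1)W(S)\le(1-a^3)C.\tag{12}$$
Finally, every accepted job $\ell$ satisfies
$$a^2p_\ell<cw_\ell,\qquad p_\ell<cw_\ell+(c-1)W(K).\tag{13}$$

The makespan is at most one of the three terms of (10) for some accepted job $\ell$. In each case we charge at most $cw_j$ of the cost to each $j\in R^{OPT}$, and show that the remainder is at most $cC$. If no job is accepted, Case 1 applies with $\ell$ omitted.

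*Case 1: the first term.* Rule (iii) ensures $W(K')\le a^3P(K')+\varepsilon P(A-\{\ell\})$. Hence
$$Z^{ON}\le W(K)+p_\ell+\sum_{j\notin K,\ j\ne\ell}\min(w_j,a^3p_j).$$
If $\ell\in A^{OPT}$, use $p_\ell\le a^3p_\ell+(1-a^3)C$. Otherwise (12) and (13) give
$$p_\ell\le cw_\ell+(c-1)W(K\cap R^{OPT})+(1-a^3)C.$$
Either way, by (11) with $t=a^3$, the remainder is at most
$$W(S)+a^3(4C-P(S))+(1-a^3)C\le cC.$$

*Case 2: the second term.* Light jobs have $w_j<a^2p_j$, so
$$Z^{ON}\le W(K)+\tfrac67p_\ell+\sum_{j\notin K,\ j\ne\ell}\min(cw_j,a^2p_j).$$
If $\ell\in A^{OPT}$, then (11) with $t=a^2$ bounds the remainder by $(a+2a^2+\frac67)C<1.92\,C$. Otherwise, combine the inequalities (13) with weights 0.195 and 0.805 to get $\frac67p_\ell\le cw_\ell+\frac34W(K)$. By (11) with $t=4a^2/7$, the remainder is at most
$$\tfrac74W(S)+a^2(4C-P(S))\le\big(\tfrac74(a+a^2)+2a^2\big)C\le1.92\,C.$$

*Case 3: the third term.* Let $\Lambda$ be the set of accepted light jobs and let $\Delta=\frac13-a^2$. By (13),
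$$Z^{ON}\le W(R)+\sum_{j\in A}\min(cw_j,p_j/3)+\Delta P(\Lambda).$$
Suppose that $\Lambda$ is non-empty, and let $x$ be its largest size. Every light job has $w_j-a^3p_j<3\Delta w_j<a\Delta p_j$. The last job of $\Lambda$ failed the test in Rule (iii), so
$$\varepsilon(P(\Lambda)-2x)<3\Delta W(K')+a\Delta x.$$
Also $x<\frac32(c-1)W(K)$, by (13) and lightness. Since $3\Delta^2/\varepsilon<0.85$ and $2\Delta+a\Delta^2/\varepsilon<0.28$,
$$\Delta P(\Lambda)\le(c-1)W(K')+\tfrac25W(K).$$
This also holds if $\Lambda$ is empty. Therefore
$$Z^{ON}\le\tfrac75W(K)+\sum_{j\notin K}\min(cw_j,p_j/3).$$
By (11) with $t=5/21$, the remainder is at most $\big(\frac75(a+a^2)+\frac23\big)C\le1.78\,C$.

So FOUR is $\rho_4$-competitive. The matching lower bound is Theorem 4 of [2], which holds with preemption. □

## 4 Lower bounds

We call a job *compulsory* if its penalty is so large that no deterministic algorithm with the ratio in question can reject it.

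The deterministic constructions begin with the *opening sequence* of [2], which consists of unit jobs with penalties $c^{-1},c^{-2},\dots,c^{-k}$. A deterministic algorithm with ratio less than $c$ rejects all of them. Indeed, if job $i$ is the first one accepted, the cost at that moment is at least
$$1+\sum_{j<i}c^{-j}=c\sum_{j\le i}c^{-j}\ge cZ^{OPT}.$$

### 4.1 Fixed number of machines without preemption

The next theorem shows that Theorem 5 needs preemption.

**Theorem 6** *For every $m\ge4$, the optimal deterministic ratio for non-preemptive MSR is strictly larger than $\rho_m$. For $m=4$ it is at least 1.94.*

**Proof.** For $\rho_m\le c<2$, put $a=1/c$, $V=\sum_{i=1}^{m-2}a^i$, $s=c-1-V>0$ and $y=2m-2$. Suppose that
$$V\ge c^2-3,\qquad a^{m-2}(c-a)+(c-s)(a-s)\ge sy.\tag{14}$$
We derive a contradiction from an algorithm with ratio less than $c$.

Present $m-2$ jobs of the opening sequence, a compulsory unit job, and a unit job with penalty $s$. The optimum is at most 1, and rejecting the last job would bring the cost to at least $1+V+s=c$. So it is accepted.

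Then present $m-2$ more compulsory unit jobs. Rejecting the jobs with penalties $s,a^2,\dots,a^{m-2}$ leaves $m$ unit jobs, so the optimum is at most $Z_0=c-a$. If two accepted jobs share a machine, the algorithm pays at least $2+V\ge cZ_0$. Hence every machine has exactly one job.

Put $g=1+V-Z_0=a-s$ and $Z_i=a(Z_{i-1}+g+y)$. This sequence is increasing, since $Z_1>ay>Z_0$. For $i=1,\dots,m-2$, present a job of size $y$ with penalty $Z_i-Z_{i-1}$. After the $i$-th of these the optimum is at most $Z_i$. If it is the first of them to be accepted, the algorithm pays at least $Z_{i-1}+g+y=cZ_i$. So all of them are rejected.

Finally present a compulsory job of size $y$. All $y$ unit jobs fit on one machine, so the optimum is at most $y$. By (14), the algorithm pays at least
$$Z_{m-2}+g+y=a^{m-2}(c-a)+(c-s)(a-s+y)\ge cy,$$
which is a contradiction.

For $m=4$ and $c=1.94$, the inequalities (14) read $0.781\ldots\ge0.7636$ and $1.013\ldots\ge0.95\ldots$.

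For $m\ge5$ and $c=\rho_m$, we have $V=c^2-c-1>c^2-3$. Also $1/2<a<0.51$ and $s=a^{m-1}<0.068$, so $(c-s)(a-s)>0.8$ and $sy<0.55$. Both inequalities in (14) are strict, and so they hold for some $c>\rho_m$. □

### 4.2 Arbitrary number of machines

We return to the preemptive problem. The next lemma limits the penalty that an algorithm can afford on an initial group of unit jobs. It uses the geometric sequence and the volume argument of [4]. Following the opening sequence by a large load is also the approach of Seiden [11]. Here we first fill the machines with unit jobs and then cut the geometric sequence short.

**Lemma 7** *Let $c>e/(e-1)$ and $\lambda=\ln\frac c{c-1}$. Fix a sequence of $k$ unit jobs, and a possibly randomized preemptive algorithm that is $c$-competitive for all $m$. If $W_m$ is its expected penalty on this sequence with $m$ machines, then $\limsup_m W_m\le c-c\lambda$.*

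**Proof.** Let $q=m/(m-1)$ and $n=\lfloor\lambda m\rfloor$. Since $\lambda<1$, we have $k\le n\le m$ for large $m$. Continue the sequence with $m-k$ unit jobs and then with jobs of sizes $q,q^2,\dots,q^n$. Give every new job the penalty $mq^n$.

While the unit jobs arrive, the optimum is at most 1. After the job of size $q^i$ the total size is $mq^i$, so the optimum is at most $q^i$.

For each of the last $m$ jobs $j$, let $V_j$ be the cost of the algorithm after $j$, minus its penalty on the first $k$ jobs. We claim that in every run
$$mq^n-k\le\sum_jV_j.$$
This is clear if a new job is rejected. Otherwise $V_j$ is the makespan after job $j$. At any time $t$, the number of running jobs is then at most the number of these $m$ indices with $V_j>t$. Indeed, either this number is $m$, or all earlier jobs have finished by time $t$. Integrating over $t$ proves the claim.

Taking expectations,
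$$mq^n-k\le c(m-n)+cm(q^n-1)-mW_m.$$
Thus $W_m\le(c-1)q^n-cn/m+k/m$. This tends to $(c-1)e^\lambda-c\lambda=c-c\lambda$. □

**Theorem 8** *Suppose that an algorithm for preemptive MSR is $c'$-competitive for all $m$. If it is deterministic, then $c'\ge2.182$. If it is randomized, then $c'\ge1.865$.*

**Proof.** Suppose that a deterministic algorithm has $c'<c=2.182$. It rejects the opening sequence of any length $k$. Lemma 7, with $k\to\infty$, gives $1/(c-1)\le c-c\lambda$. But the left side exceeds 0.846 and the right side is less than 0.845.

Now suppose that a randomized algorithm is $c$-competitive for $c=1.865$. Present $k$ unit jobs, each with penalty $u=\lambda/k$. Let $F_i$ be the probability that at least one of the first $i$ jobs is accepted. The expected penalty on these $i$ jobs is at least $U_i=u\sum_{j\le i}(1-F_j)$, and the expected makespan is at least $F_i$. The optimum is at most $iu$. So $Y_i=ciu-U_i$ satisfies $Y_i\ge F_i$, and
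$$Y_i-Y_{i-1}=u(c-1+F_i)\le u(c-1+Y_i).$$
As $Y_0=0$, it follows that $c-1+Y_k\le(c-1)(1-u)^{-k}$, which tends to $c$ as $k\to\infty$. Hence
$$U_k=c\lambda-Y_k\ge c\lambda-1-o(1),$$
uniformly in $m$. Lemma 7 now gives $2c\lambda\le c+1=2.865$, whereas $2c\lambda>2.8657$. □

## 5 Open problems

For arbitrary $m$, the optimal preemptive ratio lies in $[2.182,\,2.333]$ for deterministic algorithms and in $[1.865,\,1.976]$ for randomized ones. We have not determined either value. A natural next step is a deterministic ratio below $c_D$. By Seiden's bound [11], this would show that an optimal algorithm must use the penalties when it places the accepted jobs.

With preemption, the deterministic lower bound $\rho_m$ is tight for $m=4$ by Theorem 5. It is not tight for large $m$, by the proof of Theorem 8. It would be interesting to find the first $m$ for which it fails. Without preemption, we do not know the optimal ratio for four machines.
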